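# Optimal control of discrete obstacle problems: exact linear optimality systems can require exponentially many multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite dimensional obstacle problems controlled on a subset of the nodes. We count the sign-constrained multipliers that a linear optimality system needs in order to characterize local minimizers for all targets. Bergounioux and Mignot gave a system with two such multipliers per controlled node, assuming that the matrix is an M-matrix and that the load is nonnegative at the uncontrolled nodes. If the sign condition fails at $\nu$ biactive nodes, $2^\nu$ systems of that kind suffice. We prove that $2^{c\nu}$ multipliers can be necessary, with at most $\nu^2$ nodes in all. The same growth occurs for zero load without the M-matrix property. For the finite difference Laplacian on the cube in dimension $d=2,3$, and any nonempty open control region that is not dense, suitable loads require $\exp(c\,h^{1-d}/|\log h|)$ multipliers. No complexity hypothesis is used.

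**AMS Subject Classification.** 49J40, 49K20, 90C33, 52B12.

**Keywords and phrases:** obstacle problem, optimal control, Lagrange multiplier, extension complexity.

## 1. INTRODUCTION

Optimal control of an obstacle problem is a program with complementarity constraints, and the usual multiplier rule does not apply to it. Bergounioux and Mignot [2] examined whether one can nevertheless attach a multiplier to every pointwise constraint. In finite dimension they found a three-node example in which this fails. They also found a repair [2, Th. 2.5]. If the matrix is an M-matrix and the load is nonnegative wherever the control does not act, a *modified* Lagrange system holds at the optimum. That system is small and linear in the multipliers, and it is also sufficient for local optimality.

Our question is how far such a repair can go. Without these two hypotheses, can one still characterize local minimizers by adding a moderate number of multipliers, adjoint states and linear relations?

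Earlier work provides the following.

- When the control acts everywhere, the system of Mignot [8] and Mignot and Puel [9], now called strong stationarity, is necessary. In finite dimension it is equivalent to the Lagrange system [2, Th. 2.4].
- One can write a separate Lagrange system for each way of resolving the biactive constraints (Luo, Pang and Ralph [7], Scheel and Scholtes [14]). This loses nothing, but its size is exponential.
- Benko and Gfrerer [1] keep only two of these branches and obtain a condition that is exact under additional assumptions. M-stationarity (see Harder [6]) uses one set of multipliers with either-or conditions. It is necessary, but in general not sufficient.
- Checking local optimality in nonconvex quadratic programming is NP-hard (Murty and Kabadi [10]). Results of that type restrict optimality systems only under an unproved complexity hypothesis, and that one says nothing about the Laplacian.
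- In combinatorial optimization, Yannakakis [15] asked how many inequalities are needed to describe a polytope when auxiliary variables are allowed. Strong lower bounds are due to Fiorini et al. [4], Rothvoss [13], and Göös, Jain and Watson [5].

We show that the answer to our question is negative. In the worst case, enumerating the branches is optimal up to a constant in the exponent. For the five-point and seven-point Laplacians it is optimal up to a logarithm in the exponent. We know of no earlier unconditional lower bound of this kind for optimality systems. The proofs realize the polytopes of [13] and [5] inside the cone of admissible variations of the state. The main work is to do this for a fixed planar stencil, where paths cannot cross and the control enters from one side only.

Section 2 treats general matrices and Section 3 the discrete Laplacian. The proofs are gathered in Section 4.

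## 2. GENERAL MATRICES

### 2.1. Problem statement

Let $A$ be a coercive $n\times n$ matrix and let $f\in\mathbb R^n$. We call $A$ an M-matrix if its off-diagonal entries are nonpositive. Its principal submatrices then have nonnegative inverses. The control acts on a set $U$ of $m$ indices, and $B:\mathbb R^U\to\mathbb R^n$ is extension by zero. For each $v\in\mathbb R^U$, the system
$$Ay=f+Bv+\xi,\qquad y\ge0,\quad \xi\ge0,\quad (y,\xi)=0 \tag{2.1}$$
has a unique solution $(y(v),\xi(v))$, which is Lipschitz in $v$. Given $N>0$ and a target $z\in\mathbb R^n$, we minimize
$$J(v)=\tfrac12|y(v)-z|^2+\tfrac N2|v|^2 .$$

Fix a candidate control $u$, and write $\bar y=y(u)$ and $\bar\xi=\xi(u)$. Set
$$Z(u)=\{z\in\mathbb R^n:\ u\text{ is a local minimizer of }J\}.$$

**Definition 2.1.** A *multiplier system of size $r$* at $u$ is a system
$$M_1\lambda+M_2\pi=M_3z+g,\qquad \lambda\in\mathbb R^r,\quad\lambda\ge0,\quad \pi\in\mathbb R^s, \tag{2.2}$$
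in the unknowns $\lambda,\pi$. The integer $s$ is unrestricted. The real matrices $M_i$ and the vector $g$ may depend in any way on $A,U,f,N,u$, but not on $z$. The system is *exact* if it is solvable precisely when $z\in Z(u)$. We denote by $r(u)$ the least size of an exact system.

An additional linear inequality costs one slack variable. Equations and unsigned multipliers cost nothing. The target enters linearly, as the gradient of the cost does in a Lagrange system. Both finite dimensional Lagrange systems of [2] have the form (2.2), and so does any finite conjunction of branch systems. For some target, a system of size less than $r(u)$ either rejects $u$ although it is a local minimizer, or accepts $u$ although it is not.

We split the indices into the inactive, strongly active and biactive sets
$$I=\{\bar y>0\},\qquad S=\{\bar\xi>0\},\qquad D=\{\bar y=\bar\xi=0\}.$$
If $A$ is an M-matrix, put $R=\{i\in D\setminus U: f_i<0\}$. Otherwise put $R=D\setminus U$. In both cases let
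$$P=(D\setminus U)\setminus R,\qquad \nu=|R|.$$
The hypotheses of [2, Th. 2.5] imply $\nu=0$.

### 2.2. Main results

We start with an upper bound. It combines the branch decomposition of [7, 14] with arguments from [8] and [2], and serves as the benchmark for the lower bounds.

**Theorem 2.2.** *We have $z\in Z(u)$ if and only if, for every $\sigma\subset R$, there exist $p,\mu\in\mathbb R^n$ such that*
$$\begin{aligned}
&A^*p+\mu=\bar y-z, && B^*p=-Nu,\\
&\mu=0\ \text{ on } I\cup P, && p=0\ \text{ on } S,\\
&\mu\ge0\ \text{ on }(D\cap U)\cup(R\setminus\sigma),\quad && p\ge0\ \text{ on }(D\cap U)\cup\sigma .
\end{aligned}\tag{2.3}$$
*In particular, $r(u)\le 2^\nu(2m+\nu)$.*

Under the hypotheses of [2, Th. 2.5], (2.3) is a single system of size at most $2m$. It is equivalent to the modified Lagrange system of that theorem: take $p_1=p$ and $\mu=p_2\bar\xi+Bp_3$, with $p_2$ sufficiently negative.

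The exponential factor cannot be avoided once either hypothesis is dropped, even by an arbitrarily small amount.

**Theorem 2.3.** *There is $c>0$ with the following property. For every large even $k$ and every $\varepsilon>0$, there are problems with $n=k^2+3k+1$ and $A$ symmetric, $\|A-\mathrm{Id}\|\le\varepsilon$, such that at $u=0$, for all $N>0$,*
$$\nu=3k,\qquad r(0)\ge 2^{c\nu}.$$
*One may require either of the following:*

*i) $A$ is an M-matrix, $|f_i|\le\varepsilon$ for all $i$, and only $\nu$ components of $f$ are negative;*

*ii) $f=0$.*

The use of local rather than global minimizers is not responsible for these bounds.

**Proposition 2.4.** *Suppose that a multiplier system at $u=0$ is solvable whenever $0$ is a global minimizer, and only when $0$ is a local minimizer. Then its size is at least $r(0)$.*

## 3. THE DISCRETE LAPLACIAN

### 3.1. Problem statement

We turn to the finite difference version of [2, Sect. 3.3.1]. Let $\Omega=\,]0,1[^d$, let $1/h$ be an integer, and index vectors by the nodes of $\Omega\cap h\mathbb Z^d$. The matrix $A$ is the Dirichlet Laplacian
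$$h^2(Ay)_i=2d\,y_i-\sum_{j\text{ adjacent to }i}y_j .$$
The set $U$ consists of the nodes in a fixed open set $\omega\subset\Omega$. The quadrature weight $h^d$ in the cost has no effect and is omitted. If $f\ge0$ outside $\omega$, Theorem 2.2 gives $r(u)\le2h^{-d}$ for every $u$.

For a polyhedron $\Pi$, the *extension complexity* $\operatorname{xc}(\Pi)$ is the least size of a system (2.2) that is solvable exactly for $z\in\Pi$. Thus $r(u)=\operatorname{xc}(Z(u))$. A set of vertices of a graph $G$ is *stable* if it contains no edge. The polytope $\operatorname{STAB}(G)$ is the convex hull of the indicator vectors of the stable sets.

### 3.2. Main results

In the next three statements, $d\in\{2,3\}$, the open set $\omega$ is nonempty and not dense in $\Omega$, and $N>0$ is arbitrary. The constants $c,C>0$ depend only on $\omega$.

**Theorem 3.1.** *Let $G$ be a graph without isolated vertices and with $k$ edges, where $1\le k\le c\,h^{1-d}$. There is a nodal load $f$, as small as we please, such that at $u=0$*
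$$k\le\nu\le65k,\qquad r(0)\ge\operatorname{xc}(\operatorname{STAB}(G)).$$

**Corollary 3.2.** *For every small $h$ there is a nodal load $f$, as small as we please, such that at $u=0$ we have $c\,h^{1-d}\le\nu\le C h^{1-d}$ and*
$$\exp\Big(\frac{c\,h^{1-d}}{|\log h|}\Big)\le r(0)\le\exp\big(C h^{1-d}\big).$$

These loads depend on the mesh. At the price of two more logarithms, a single smooth load serves for a whole sequence of meshes.

**Theorem 3.3.** *There is $f\in C^\infty(\overline\Omega)$, $f\le0$, with the following property. For all large $j$, the problem with $h=2^{-j}$ and the nodal values of $f$ has a candidate control $u_h$ such that*
$$r(u_h)\ge\exp\Big(\frac{c\,h^{1-d}}{|\log h|^3}\Big).$$

The counter-example of [2, Sect. 4.1.1] is one-dimensional, and there a small repair does exist.

**Proposition 3.4.** *If $d=1$ and $\omega$ is an interval containing a node, then $r(u)\le8(m+1)$ for all $f$ and $u$.*

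**Remark 3.5.** Our construction loses only constant factors in the exponent. The logarithm in Corollary 3.2 comes from [5], and any bound $\operatorname{xc}(\operatorname{STAB}(G))\ge2^{ck}$ for graphs with $k$ edges removes it. Bounds with a linear exponent are reported in the recent preprint [16], on which we do not rely.

## 4. PROOFS

We use two published lower bounds.

- **(R)** Rothvoss [13, Th. 1]. For large even $k$, the convex hull of the indicator vectors of the perfect matchings of the complete graph on $k$ vertices has extension complexity at least $2^{ck}$.
- **(GJW)** Göös, Jain and Watson [5, Th. 1 and the comment after it]. For large $k$, there are graphs $G$ of bounded degree on $k$ vertices with $\operatorname{xc}(\operatorname{STAB}(G))\ge2^{ck/\log k}$.

Deleting an isolated vertex lowers $\operatorname{xc}(\operatorname{STAB}(G))$ by at most $2$, and adding a disjoint edge does not lower it. After changing $c$, we may therefore use (GJW) for graphs with exactly $k$ edges and no isolated vertex.

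### 4.1. General matrices

#### 4.1.1. Admissible variations

Let $T$ be the cone of triples $(y,v,\xi)$ such that
$$Ay=Bv+\xi,\qquad y=0\text{ on }S,\qquad \xi=0\text{ on }I,\qquad y_i\ge0,\ \ \xi_i\ge0,\ \ y_i\xi_i=0\ \text{ for }i\in D .$$
Let $Y$ be its projection on the first component. Since $v$ is free, $Y$ is described by
$$\begin{cases}
y=0\text{ on }S,\qquad y\ge0\text{ on }D,\qquad Ay=0\text{ on }I\setminus U,\\
(Ay)_i\ge0\ \text{ and }\ y_i(Ay)_i=0\quad\text{for }i\in D\setminus U .
\end{cases}\tag{4.1}$$
Both $T$ and $Y$ are finite unions of polyhedral cones.

**Lemma 4.1.** *We have $z\in Z(u)$ if and only if*
$$(\bar y-z,y)+N(u,v)\ge0\qquad\text{for all }(y,v,\xi)\in T. \tag{4.2}$$
*If $u$ vanishes on $U\setminus I$, then $r(u)=\operatorname{xc}(\operatorname{conv}Y)$.*

*Proof.* Near $(\bar y,u,\bar\xi)$, the solution set of (2.1) coincides with $(\bar y,u,\bar\xi)+T$. The increment of the cost is the left side of (4.2) plus $\frac12|y|^2+\frac N2|v|^2$. The first claim follows, because $T$ is a cone and the solution of (2.1) is continuous in $v$.

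If $u$ vanishes on $U\setminus I$, then $(Bu,\xi)=0$ on $T$, so $(u,v)=(Bu,Ay)$. Therefore
$$Z(u)=\bar y+NA^*Bu-(\operatorname{conv}Y)^+,$$
where $\mathcal K^+=\{q:(q,x)\ge0\text{ for all }x\in\mathcal K\}$.

It remains to check that $\operatorname{xc}(\mathcal K^+)=\operatorname{xc}(\mathcal K)$ for a polyhedral cone $\mathcal K$. Suppose that (2.2) describes $\mathcal K$. Passing to recession cones, we may take $g=0$. Farkas' lemma then gives
$$\mathcal K^+=\{M_3^*q:\ M_1^*q\ge0,\ M_2^*q=0\},$$
a description with $r$ inequalities. The reverse inequality follows from $\mathcal K^{++}=\mathcal K$. □

#### 4.1.2. Proof of Theorem 2.2

For $\sigma\subset R$, let $T_\sigma$ be the polyhedral cone defined by $Ay=Bv+\xi$ and
$$\begin{aligned}
&y=0\text{ on }S\cup\sigma, && \xi=0\text{ on }I\cup P\cup(R\setminus\sigma),\\
&y\ge0\text{ on }(D\cap U)\cup(R\setminus\sigma),\quad && \xi\ge0\text{ on }(D\cap U)\cup\sigma .
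\end{aligned}$$
We claim that
$$T\subset\bigcup_\sigma T_\sigma\subset T+T. \tag{4.3}$$

If $i\in P$, then $A$ is an M-matrix and $0\le f_i=\sum_{j\in I}a_{ij}\bar y_j$. Hence $a_{ij}=0$ for all $j\in I$.

Take $(y,v,\xi)\in T$ and $i\in P$. If $\xi_i>0$, then $y_i=0$. As $y\ge0$ outside $I$, this gives $\xi_i=(Ay)_i\le0$, a contradiction. Thus $\xi=0$ on $P$, and the first inclusion follows.

Now take $(y,v,\xi)\in T_\sigma$. We have $Ay=0$ on $P$ and $y\ge0$ outside $I\cup P$. Hence $A_{PP}\,y_P\ge0$, and so $y_P\ge0$. With $\eta=B^*\xi$, both terms on the right of
$$(y,v,\xi)=(y,\ v+\eta,\ \xi-B\eta)+(0,-\eta,B\eta) \tag{4.4}$$
belong to $T$. This proves (4.3).

Consequently (4.2) holds on $T$ if and only if it holds on every $T_\sigma$. On $T_\sigma$ we apply Farkas' lemma, with a multiplier $p$ for the equation $Ay=Bv+\xi$. Setting $\mu=\bar y-z-A^*p$, the condition is that, for some $p$,
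$$(\mu,y)+(Nu+B^*p,v)+(p,\xi)\ge0$$
under the componentwise constraints alone. This is (2.3), which contains at most $2m+\nu$ inequalities. □

#### 4.1.3. Imposing constraints

Let $W\subset\mathbb R^p$ be a polyhedral cone and let $\ell_1,\dots,\ell_\nu$ be linear forms on $\mathbb R^p$. In our examples $Y$ will be linearly isomorphic to a cone of the form
$$\Gamma=\{(w,|\ell_1(w)|,\dots,|\ell_\nu(w)|):\ w\in W\}. \tag{4.5}$$

Let $\Phi$ be a linear combination of the coordinates of $w$ and of the functions $|\ell_s|$, with $\Phi\ge0$ on $W$. To *impose* $\Phi=0$ is to replace $W$ by $\{w\in W:\Phi(w)=0\}$. The operation may be repeated, and nonnegativity is then required only on the current set. In particular we can impose $\ell_s=0$ by taking $\Phi=|\ell_s|$, and $\pm\ell_s\ge0$ by taking $\Phi=|\ell_s|\mp\ell_s$.

**Lemma 4.2.** *Suppose that after finitely many such operations a linear map sends the remaining set onto $\{(t,tx):t\ge0,\ x\in X\}$. Then $\operatorname{xc}(\operatorname{conv}\Gamma)\ge\operatorname{xc}(\operatorname{conv}X)$.*

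*Proof.* Each $\Phi$ is a linear function on the space containing $\Gamma$. If a linear function is nonnegative on a set, intersecting with its kernel commutes with taking the convex hull. Hence $\operatorname{conv}X$ is obtained from $\operatorname{conv}\Gamma$ by intersections with hyperplanes, a linear map, and the section $t=1$. These steps add only equations and unsigned variables to a description. □

#### 4.1.4. Proof of Theorem 2.3

We describe a perfect matching as a matching between the two sides of an unknown bipartition, an idea used for upper bounds in [3].

There are $k^2+1$ controlled indices. We name their coordinates $w_{ij}$ (for $1\le i,j\le k$, $i\ne j$), $a_1,\dots,a_k$ and $\tau$, and write $w$ for the whole vector. Put
$$\mathrm{out}_i=\sum_jw_{ij},\qquad \mathrm{in}_i=\sum_jw_{ji}.$$
Let $\Lambda$ be the $0/1$ matrix whose $3k$ rows are the forms
$$\mathrm{in}_i+a_i,\qquad \mathrm{out}_i+a_i,\qquad \mathrm{out}_i+\mathrm{in}_i+\tau\qquad(1\le i\le k). \tag{4.6}$$
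Add one uncontrolled index for each row. For small $\delta>0$ set
$$A=\begin{pmatrix}\mathrm{Id}&-\delta\Lambda^*\\-\delta\Lambda&\mathrm{Id}\end{pmatrix}.$$

*Case i).* Let $\bar y$ equal $\delta$ at the indices of $a_1,\dots,a_k,\tau$ and $0$ elsewhere, and let $f=A\bar y$. Then $\bar y$ is the state for $u=0$, and $\bar\xi=0$. The load equals $-\delta^2$ at the $3k$ uncontrolled indices, and $0$ or $\delta$ at the others. By (4.1),
$$Y=\{(w,\delta\max(\Lambda w,0)):\ w_{ij}\ge0\text{ for all }i\ne j\}.$$
This is linearly isomorphic to the cone (4.5) for the forms (4.6).

Impose that the first and third forms in (4.6) vanish, and put $t=-\tau$. Then $\mathrm{out}_i+\mathrm{in}_i=t$, and the second form equals $\mathrm{out}_i-\mathrm{in}_i$. Next impose equality in
$$|\mathrm{out}_i-\mathrm{in}_i|\le\mathrm{out}_i+\mathrm{in}_i ,$$
which means $\mathrm{out}_i\,\mathrm{in}_i=0$.

On the remaining set $t\ge0$, and $t=0$ forces $w=0$. When $t=1$, each vertex $i$ is either a source ($\mathrm{out}_i=1$, $\mathrm{in}_i=0$) or a sink ($\mathrm{out}_i=0$, $\mathrm{in}_i=1$). The $w_{ij}$ then form a doubly stochastic matrix from the sources to the sinks. By Birkhoff's theorem, $(w_{ij}+w_{ji})_{i<j}$ is a convex combination of perfect matchings. Every perfect matching occurs, as one sees by orienting its edges. Lemmas 4.1 and 4.2 and (R) give the bound.

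*Case ii).* Replace $a_i$ and $\tau$ by $-a_i$ and $-\tau$ in (4.6), and take $f=0$. All indices are now biactive, which adds the constraints $a_i\ge0$ and $\tau\ge0$. These hold automatically once we have imposed $a_i=\mathrm{in}_i$ and $\tau=\mathrm{out}_i+\mathrm{in}_i$. The rest of the argument is unchanged, with $t=\tau$. □

#### 4.1.5. Proof of Proposition 2.4

If $J(v)<J(0)$, then $N|v|^2<|\bar y-z|^2$. For $z$ close to $\bar y$, such a control lies in the neighbourhood where variations belong to $T$, and then (4.2) fails. So for these targets, $0$ is a local minimizer if and only if it is a global one.

The set $\Pi$ of targets accepted by the system therefore agrees with $Z(0)$ near $\bar y$. Since $\Pi$ is convex and $Z(0)-\bar y$ is a cone, we have $Z(0)-\bar y=\mathbb R_+(\Pi-\bar y)$. Fix a solution $(\lambda^0,\pi^0)$ of (2.2) for $z=\bar y$. Then $Z(0)$ is described by
$$M_1\lambda+M_2\pi=M_3(z-\bar y),\qquad \lambda_i\ge0\ \text{ whenever }\lambda^0_i=0 .$$
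This system is no larger than the given one. □

### 4.2. The discrete Laplacian

#### 4.2.1. Networks

Some segment parallel to an axis joins $\omega$ to $\Omega\setminus\overline\omega$. Otherwise, by small translations, no such segment would join $\Omega\cap\overline\omega$ to the open set $\Omega\setminus\overline\omega$. That is impossible, because any two points of $\Omega$ are linked by $d$ such segments.

After permuting and reflecting the coordinates, we thus find two open cubes of the same side $\rho$, one vertically above the other. The lower cube lies in $\omega$ and the upper cube in $\Omega\setminus\omega$.

We use integer coordinates on the grid, with origin in the upper cube, and call the last coordinate the *level*. A *network* is a set of nodes made of the following parts. Some of its nodes are called *sensors*.

- A *base*. This is a path at level $0$ whose nodes are alternately *terminals* and sensors, beginning and ending with a terminal. All coordinates of the terminals are even.
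- One *feed* per terminal. It consists of the nodes vertically below that terminal, down to and including the first controlled node.
- *Wires*. These are paths at levels $\ge1$, of three kinds:
  - (W1) a single node above a terminal; this node is a sensor;
  - (W2) a path with an odd number of nodes, whose ends lie above two terminals; its middle node is a sensor;
  - (W3) a path without sensors, whose ends lie above a terminal and above a sensor of the base.

The base and the wires must lie in the upper cube, so they are uncontrolled. The parts must be disjoint. Two nodes of the network may be adjacent only if they are consecutive in one part, or form one of the junctions just described.

Let $D$ be the set of sensors, $I$ the rest of the network, and $S$ the set of all other nodes. For small $\delta>0$ put
$$\bar y=\delta\mathbf 1_I,\qquad\bar\xi=\delta\mathbf 1_S,\qquad f=A\bar y-\bar\xi. \tag{4.7}$$
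Then $(\bar y,\bar\xi)$ solves (2.1) for $u=0$. Each sensor has a neighbour in $I$, so $f<0$ on $D$. Hence $\nu$ is the number of sensors.

Number the terminals along the base, and let $w_i$ be the value of $y$ at terminal $i$. Define
$$\theta_0=0,\qquad\theta_1=1,\qquad\theta_{q+1}=2d\,\theta_q-\theta_{q-1},$$
so that $\theta_{q+1}\ge3\theta_q$. We attach a linear form to each sensor.

| Sensor | Form |
|---|---|
| (W1) above terminal $i$ | $w_i$ |
| middle of a wire (W2) joining terminals $i,j$ | $w_i+w_j$ |
| in the base, between terminals $i,i+1$ | $w_i+w_{i+1}$ |
| the same, joined to terminal $j$ by a wire (W3) | $w_i+w_{i+1}+w_j/\theta_q$ |

In the last line, $q$ is the *length* of the wire, meaning the number of edges along it from the terminal to the sensor.

**Lemma 4.3.** *For the data (4.7), the cone $Y$ is linearly isomorphic to the cone (4.5) of these forms, with $w$ unrestricted.*

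*Proof.* Each sensor $s$ is joined to one, two or three terminals by paths whose inner nodes lie in $I\setminus U$. All neighbours of these inner nodes off the path lie in $S$, where $y=0$.

Number such a path from $0$ at the sensor to $q$ at terminal $j$. The equations $Ay=0$ at its inner nodes have the unique solution
$$y_l=\frac{\theta_l\,w_j+\theta_{q-l}\,y_s}{\theta_q},\qquad 0\le l\le q.$$
Summing over the paths that leave $s$, we obtain
$$h^2(Ay)_s=\kappa_sy_s-\ell_s(w),\qquad \ell_s(w)=\sum\frac{w_j}{\theta_q},\qquad\kappa_s=2d-\sum\frac{\theta_{q-1}}{\theta_q}>0 .$$
Here $\ell_s$ is a positive multiple of the form in the table. The conditions (4.1) at $s$ say exactly that $y_s=\max(\ell_s(w),0)/\kappa_s$.

The remaining conditions are the equations at the terminals and on the feeds. The equation at a terminal determines the value just below it. The equation at that node determines the next value, and so on down the feed. The last node is controlled and inactive, so (4.1) puts no condition on it.

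Thus every $w$ comes from exactly one $y\in Y$. The vectors $y$ and $(w,(|\ell_s(w)|)_s)$ are linear functions of each other. □

#### 4.2.2. Proof of Theorem 3.1 for $d=2$

Wires cannot cross, so they cannot follow the edges of $G$. Instead we force the variables to take only the values $\pm t$, and pack all the edge constraints into one equation. This packing is familiar from knapsack reductions (see [11]). Its weights will be produced by the decay along wires of prescribed lengths.

*Step 1: encoding of the stable sets.* Number the edges $e=1,\dots,k$. Introduce unknowns in $\{-1,1\}$: one unknown $\zeta_*$, one $\zeta_a$ per vertex, and one $\zeta'_e$ per edge. Consider the equations
$$\zeta_*+\zeta_a+\zeta_b+\zeta'_e=0\qquad\text{for each edge }e=ab. \tag{4.8}$$
When $\zeta_*=1$, they say that exactly one of $\zeta_a,\zeta_b,\zeta'_e$ equals $1$. The sets $\{a:\zeta_a=1\}$ obtained from such solutions are exactly the stable sets of $G$.

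There are $K=4k$ occurrences of unknowns in (4.8). List them as $j=1,\dots,K$, so that the occurrences of each unknown are consecutive and $\zeta_*$ comes first. Let $e(j)$ be the equation containing occurrence $j$.

*Step 2: the network.* Place terminal $i$ at $(2i,0)$ for $-4K\le i\le2K+1$, and add the following wires.

- Put a wire (W1) above the terminals $0$, $2K+1$, and $-4j+2$ for $1\le j\le K$.
- For $2\le j\le K$, join the terminals $-4j+1$ and $-4j+3$ by a wire (W2). It rises to level $3$, runs horizontally, and comes down, so it has nine nodes.
- For $1\le j\le K$, join terminal $-4j$ to the sensor between the terminals $2j-1$ and $2j$ by a wire (W3). With $H=37K$, start from the route
$$(-8j,0)\to(-8j,H+2j)\to(4j-1,H+2j)\to(4j-1,0).$$

These last routes are nested, and route $j$ has length $2H+16j-1$. We lengthen it by $8(K-j)+e(j)\le9K$ detours on its left leg. A detour replaces the segment from $(-8j,l)$ to $(-8j,l+2)$ by
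$$(-8j,l)\to(-8j+1,l)\to(-8j+1,l+2)\to(-8j,l+2),$$
which adds two edges. We use $l=5,9,13,\dots$, so that all detours lie between the levels $5$ and $H$. The final length of wire $j$ is
$$q_*+2e(j),\qquad q_*=2H+16K-1 .$$

Distinct wires stay at distance at least $2$, and no wire touches itself. The network has $8K+2=32k+2$ sensors. Its base and wires fit in a square of side $160k$, hence in the upper cube if $k\le c/h$.

*Step 3: two values.* Write $x_j=w_{-4j}$. By making the appropriate forms of the base vanish, impose
$$w_{-4j+1}=-x_j,\quad w_{-4j+2}=x_j\quad(1\le j\le K),\qquad w_{-4j+3}=-x_{j-1}\quad(2\le j\le K).$$
The wires (W1) now provide $|x_j|$. For $j\ge2$, the wires (W2) provide $|x_j+x_{j-1}|$, and the sensor between the terminals $-4j+2$ and $-4j+3$ provides $|x_j-x_{j-1}|$. Since
$$|x_j+x_{j-1}|+|x_j-x_{j-1}|-|x_j|-|x_{j-1}|=\big||x_j|-|x_{j-1}|\big|\ge0,$$
we can impose that all the $|x_j|$ are equal.

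Impose also $t:=x_1\ge0$, and $x_j=x_{j-1}$ whenever $j-1$ and $j$ are occurrences of the same unknown.

*Step 4: the edge constraints.* Impose that the forms of all sensors between the terminals $0$ and $2K+1$ vanish, as well as those of the two sensors above these terminals. This gives $w_{2j+1}=-w_{2j}$ for $0\le j\le K$, and
$$w_0=w_{2K}=0,\qquad w_{2j}=w_{2j-2}-\gamma_{e(j)}x_j,\qquad\text{where }\gamma_e=1/\theta_{q_*+2e}.$$
These equations can be solved for $w_0,\dots,w_{2K+1}$ if and only if
$$\sum_{e=1}^k\gamma_e\Sigma_e=0,\qquad\Sigma_e=\sum_{j:\,e(j)=e}x_j\in\{0,\pm2t,\pm4t\}. \tag{4.9}$$

We have $\gamma_{e+1}\le\gamma_e/9$. If $e$ were the first index with $\Sigma_e\ne0$, its term would have modulus at least $2t\gamma_e$. The later terms would total at most $4t\gamma_e/8$ in modulus and could not cancel it. So (4.9) holds if and only if every $\Sigma_e$ vanishes.

The remaining vectors $x$ are therefore exactly the nonnegative multiples of the solutions of (4.8) with $\zeta_*=1$. For each vertex $a$, choose an occurrence $j(a)$ of $\zeta_a$. The linear map
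$$w\mapsto\Big(x_1,\ \big(\tfrac12(x_1+x_{j(a)})\big)_a\Big)$$
satisfies the hypothesis of Lemma 4.2, with $X$ the set of indicator vectors of the stable sets. Lemmas 4.1 and 4.3 complete the proof. □

#### 4.2.3. Proof of Theorem 3.1 for $d=3$

Wires can now avoid each other, but we must fit of the order of $h^{-2}$ of them. The following routing argument is classical in circuit layout (compare [12]).

**Lemma 4.4.** *Let $L$ be even, and call the points $(6a,6b,0)$ with $0\le a,b<L$ ports. Any family of disjoint pairs of ports can be joined by wires (W2) that touch neither themselves nor each other, inside a cube of side $9L+12$.*

*Proof.* We first construct vertex-disjoint paths for the points $(2a,2b,0)$.

Suppose that a permutation $a\mapsto a'$ is given in each row $b$. Use the paths
$$\begin{aligned}
(2a,2b,0)&\to(2a,2b,a+1)\to(2a,2b+1,a+1)\to(2a'+1,2b+1,a+1)\\
&\to(2a'+1,2b,a+1)\to(2a'+1,2b,L+1)\to(2a',2b,L+1).
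\end{aligned}$$
They are disjoint. Indeed, their vertical pieces use different columns, their long horizontal pieces in a given row use different levels, and the even columns are otherwise used only up to level $L$.

Every permutation of an $L\times L$ array is a product of three permutations, acting within rows, within columns, and within rows. To see this, join the initial row of each entry to its final row. This gives an $L$-regular bipartite multigraph, which has a proper edge colouring with $L$ colours by König's theorem. Send each entry first to the column given by its colour, then to its final row, then to its final place.

By stacking three stages we can bring each given pair to neighbouring positions of a row. Join the two paths one level higher, and discard the unused paths.

Finally, dilate by the factor $3$. This removes all unwanted adjacencies. Each path joins two points with even coordinates, so it has an even number of edges and an odd number of inner nodes. □

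Let $G'$ be obtained from $G$ by adding two vertices $0$ and $\infty$, each joined to all the vertices of $G$. It has at most $5k$ edges. Let $L$ be the least even integer with $L^2\ge20k$.

Let the base snake through the ports row by row, with a terminal at every second node. Give each vertex $a$ of $G'$ a run of $2\deg a$ consecutive ports, and stop the base after the last run.

Consecutive ports are separated by three sensors. We will impose that the forms of the base vanish within each run. The ports of the run of $a$ then carry the values $x_a,-x_a,x_a,\dots$, where $x_a$ is free. For each edge $ab$ of $G'$, pair an unused port carrying $x_a$ with an unused port carrying $-x_b$. Join the pairs by Lemma 4.4.

This network has between $k$ and $65k$ sensors, and it fits in the upper cube if $k\le c\,h^{-2}$. Once the conditions within the runs are imposed, it provides $|x_a-x_b|$ for every edge $ab$ of $G'$.

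Impose $x_0\le x_a\le x_\infty$ for all vertices $a$ of $G$. Then, for each edge $ab$ of $G$, impose equality in
$$|x_a-x_b|\le(x_a-x_0)+(x_b-x_0).$$
The map $w\mapsto(x_\infty-x_0,(x_a-x_0)_a)$ sends the remaining set onto $\{(t,t\chi):t\ge0,\ \chi\in X\}$, where
$$X=\{\chi:\ 0\le\chi_a\le1\text{ for all }a,\quad\chi_a\chi_b=0\text{ for all edges }ab\}.$$
The set $X$ is a union of faces of the unit cube, and the vertices of these faces are the indicator vectors of the stable sets. Hence $\operatorname{conv}X=\operatorname{STAB}(G)$. We conclude by Lemmas 4.1–4.3. □

*Proof of Corollary 3.2.* Apply Theorem 3.1 to a graph given by (GJW), with $k=\lfloor c\,h^{1-d}\rfloor$ edges. The upper bound follows from Theorem 2.2, since $m\le h^{-d}$. □

#### 4.2.4. Proof of Theorem 3.3

The two cubes of Section 4.2.1 have a common horizontal cross-section. It contains disjoint open $(d-1)$-dimensional cubes $Q_j$ of measure at least $c\,j^{-2}$. This is clear for $d=2$. For $d=3$, put the squares with $2^i\le j<2^{i+1}$ in one row and give them the side $\rho\,2^{-i-1}$.

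Let $\Omega_j=Q_j\times\,]0,1[$ and $h=2^{-j}$. For large $j$, build the network of a graph given by (GJW) with $k\ge c\,h^{1-d}j^{-2}$ edges. If $c$ is small, we can place it so that its nodes and all their neighbours lie in $\Omega_j$.

We replace (4.7) by other data. Let $I$ again be the network minus its sensors. Define $\bar y$ by
$$\bar y=\delta_j\text{ on }I\cap U,\qquad A\bar y=0\text{ on }I\setminus U,\qquad\bar y=0\text{ outside }I .$$
Every connected component of $I$ contains the end of a feed. Hence $\bar y>0$ on $I$ by the discrete maximum principle. Outside $I$ we have $A\bar y\le0$. Let $u_h=A\bar y$ on $I\cap U$ and $u_h=0$ on $U\setminus I$.

Using one small bump per node, choose $f_j\in C_c^\infty(\Omega_j)$, $f_j\le0$, with the nodal values
$$f_j=0\text{ on }I,\qquad f_j=A\bar y\text{ at the sensors},\qquad f_j=A\bar y-\delta_j\text{ at the other nodes of }\Omega_j .$$
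These values are proportional to $\delta_j$. We can therefore fix $\delta_j>0$ so that $\|f_j\|_{C^j}\le2^{-j}$. Then $f=\sum_jf_j$ is smooth and nonpositive, and $f=f_j$ on $\Omega_j$.

On the mesh $h=2^{-j}$, consider $\bar\xi=A\bar y-f-Bu_h$. It vanishes on the network, equals $\delta_j$ at the other nodes of $\Omega_j$, and equals $-f\ge0$ outside $\Omega_j$. Thus $\bar y$ is the state of $u_h$, and Lemma 4.1 gives $r(u_h)=\operatorname{xc}(\operatorname{conv}Y)$.

There may be additional biactive nodes outside $\Omega_j$. At each of them $y_i\ge0$ on $Y$. As in Lemma 4.2, restricting $Y$ to $y_i=0$ at these nodes cannot increase $\operatorname{xc}(\operatorname{conv}Y)$. After this restriction $y$ is supported in the network, so $(Ay)_i=0$ outside $\Omega_j$ and the conditions (4.1) hold there automatically.

What remains is the cone of Lemma 4.3. Therefore $r(u_h)\ge2^{ck/\log k}$, and $k/\log k\ge c\,h^{1-d}j^{-3}$. □

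#### 4.2.5. Proof of Proposition 3.4

The uncontrolled nodes form at most two intervals, each adjacent to a single controlled node $i$. On such an interval, the conditions defining $T$ form a coercive variational inequality over a cone, whose only datum is the number $y_i$. Its solution $(y,\xi)$ is unique and positively homogeneous in $y_i$. It is therefore linear on each of the half-lines $\pm y_i\ge0$.

Fix the signs of these at most two numbers, and drop the conditions $y_l\xi_l=0$ for $l\in D\cap U$. We obtain at most four polyhedral cones, each defined by equations and at most $2m+2$ inequalities. They cover $T$, and they lie in $T+T$ by (4.4). Applying Farkas' lemma to (4.2) on each of them gives an exact system of size at most $4(2m+2)$. □

## 5. CONCLUSION

The modified Lagrange system of [2, Th. 2.5] has no exact linear substitute of polynomial size once the sign condition or the M-matrix property is dropped. Up to a factor linear in the dimension, the worst-case number of multipliers is $2^{\Theta(\nu)}$. Superpolynomial growth already occurs for the standard discretization in dimensions two and three, with a fixed smooth load and any nonempty open control region that is not dense.

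The examples have many biactive uncontrolled nodes, as Theorem 2.2 shows they must. Our bounds do not cover systems with either-or or bilinear conditions on the multipliers, such as M-stationarity. We also leave open whether, for a fixed smooth control region, the largest value of $\log r(u)$ over all loads is closer to $h^{1-d}$ or to $h^{-d}$.
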